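# The Minimax Rate of Isometric Manifold Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In isometric manifold learning, one observes $n$ points drawn uniformly from a submanifold of $\mathbb R^D$ that has positive reach and is isometric to a convex domain of $\mathbb R^d$. The goal is to recover their $d$-dimensional coordinates up to a rigid motion. The best known error bound is of order $n^{-2/d}$, up to a logarithm, and it is optimal for worst-case designs. We show that it is not optimal for a random sample, in any dimension. The minimax rate is exactly $n^{-3/d}$ when $d\ge5$ and $D\ge 2d+1$, and the same holds up to a logarithm when $d=4$. The condition on $D$ is necessary to within one dimension: for $D\le 2d-1$ the rate is polynomially faster, and away from the boundary it is governed by the codimension $D-d$ rather than by $d$.

## 1 Introduction

Isomap [19] and Maximum Variance Unfolding [20] are designed for data lying on a submanifold obtained by bending a convex domain of $\mathbb R^d$ without stretching it. Their purpose is to undo the bending. Arias-Castro, Javanmard and Pelletier [3] proved that, on a uniform sample of size $n$, both methods recover the latent coordinates with root mean squared error $O((\log n/n)^{1/d})$. In their discussion they formulated the corresponding minimax problem and left it open. They pointed to interpolation by isometries in dimension $d\ge2$ as the difficulty.

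Later work suggested that the answer is $n^{-2/d}$. Arias-Castro and Chau [2] ran Isomap on a reconstructed surface and obtained an error of order $\varepsilon^2$ for any $\varepsilon$-dense point set. This gives $(\log n/n)^{2/d}$ for a uniform sample. They also proved a matching lower bound for a deterministic design. Aamari, Berenfeld and Levrard [1] found the same exponent under random sampling for the largest relative error in the geodesic distances. It is also the exponent for estimating the manifold itself [15]. None of these lower bounds applies to the problem posed in [3].

Our first contribution is an estimator that improves on $n^{-2/d}$ by a power of $n$ in every dimension (Theorem 2). A random sample contains many pairs of points that are much closer than the typical spacing, and the chord between two such points is a very accurate measurement of their latent distance. We use these chords to measure how a pilot embedding distorts lengths, and we remove the distortion by a linearized form of trilateration.

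Our second contribution is a lower bound (Theorem 3). It rests on an explicit family of exact isometries in which small patches of the manifold slide along themselves, independently of one another. Together, the two bounds solve the problem of [3] for $d\ge4$ and $D\ge2d+1$, up to a logarithm when $d=4$ (Theorem 1).

Our third contribution is to show that, unlike the rates in [1, 2, 15], the answer depends on the ambient dimension (Theorem 4). When $D<2d$, a flat submanifold is ruled, and the problem becomes polynomially easier.

Several ingredients come from elsewhere. Close pairs are known to give faster rates for variance estimation under a random design [17, 18], and a two-scale balance like ours appears for that problem in [9]. Integral formulas that recover a displacement from its strain go back to Reshetnyak [16]. Our control of the pilot follows an argument of John [13]. In small codimension we use the theory of relative nullity [7, 8] and the rigidity estimate of [11], which was applied to representation learning in [6].

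Section 2 states the problem and the main result. Sections 3, 4 and 5 present the three bounds, and Section 6 discusses what remains open. All proofs are in Section 7.

## 2 The minimax rate

We write $|\cdot|$ for the Euclidean and operator norms, $B(y,r)$ for a closed ball, and $\nabla\varphi$ for a Jacobian matrix. Fix $1\le d<D$ and $\rho,\omega,\tau>0$.

**Definition 1.** The class $\mathcal F$ consists of the pairs $(\Omega,\varphi)$ such that:

- $\Omega\subset B(0,\rho)\subset\mathbb R^d$ is compact and convex, has centroid $0$, and has half-width at least $\omega$, meaning that the uniform distribution on $\Omega$ has covariance $\succeq\omega^2I$;
- $\varphi$ is a smooth map from a neighborhood of $\Omega$ to $\mathbb R^D$, and on $\Omega$ it is one-to-one with $\nabla\varphi^\top\nabla\varphi=I$;
- $\mathcal M=\varphi(\Omega)$ has reach at least $\tau$.

We assume that $\mathcal F$ is not empty. No quantitative regularity is imposed beyond the reach.

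Let $y_1,\dots,y_n$ be iid uniform on $\Omega$. We observe $x_i=\varphi(y_i)$, with both $\Omega$ and $\varphi$ unknown. For $s\ge0$, let $\Omega^s=\{y: B(y,s)\subset\Omega\}$ and define
$$
R_n(s)^2=\inf_{\hat y}\ \sup_{\mathcal F}\ \mathbb E\Big[\min_g\frac1n\sum_{i:\,y_i\in\Omega^s}|\hat y_i-g(y_i)|^2\Big],
$$
where the infimum is over all estimators and the minimum is over rigid motions $g$ of $\mathbb R^d$. The problem of [3] is to determine $R_n=R_n(0)$. Taking $s>0$ ignores the points near the boundary.

Throughout, $n$ is large enough. Unless stated otherwise, the constants $c,C$ and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d,\rho,\omega,\tau$.

**Theorem 1.** *Suppose that $D\ge2d+1$. If $d\ge5$, then*
$$R_n\asymp n^{-3/d}.$$
*If $d=4$, then $n^{-3/4}\lesssim R_n\lesssim n^{-3/4}\log n$.*

This follows at once from Theorems 2 and 3.

## 3 An upper bound based on short chords

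Set $\varepsilon=n^{-1/d}$. The first step is a pilot embedding, which flattens a member of $\mathcal F$ that nearly interpolates the data. To make the choice measurable, we fix a sequence in $\mathcal F$ whose manifolds are dense, in Hausdorff distance, among those of $\mathcal F$.

> **Algorithm 1 (Pilot)**
>
> **Input:** points $x_1,\dots,x_n$.
>
> 1. Let $(\hat\Omega,\hat\varphi)$ be the first member of the sequence whose manifold $\hat{\mathcal M}$ passes within $n^{-2}$ of every $x_i$.
> 2. For $x$ within $\tau/2$ of $\hat{\mathcal M}$, let $\hat\varphi(z)$ be its nearest point on $\hat{\mathcal M}$, and set $F(x)=z+\nabla\hat\varphi(z)^\top(x-\hat\varphi(z))$. Set $F=0$ elsewhere.
> 3. Subtract $\frac1n\sum_iF(x_i)$ from $F$.
>
> **Return:** the map $F:\mathbb R^D\to\mathbb R^d$.

Up to a rigid motion, $F\circ\varphi$ is the identity plus a small displacement $u$. The strain $e=\frac12(\nabla u+\nabla u^\top)$ is of order $\varepsilon^2$. We recover $u$ from $e$ by trilateration against a continuum of landmarks.

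To that end, fix a smooth probability density $\theta$ supported in $B(0,\omega/2)$. For a symmetric matrix $E$ and $v=y'-y\ne0$, define the vector
$$
K(y,y')[E]=(v^\top Ev)\int_1^\infty\nabla\theta(y+tv)\,t^d\,dt-\theta(y')\,Ey. \tag{1}
$$
Lemma 3 shows that $u(y)=\int K(y,y')[e(y')]\,dy'$, up to an infinitesimal rigid motion.

We split $K$ into scales. Fix a smooth function $\chi$ supported in $[\frac12,2]$ with $\sum_{r\in2^{\mathbb Z}}\chi(t/r)=1$ for $t>0$, and set $K_r(y,y')=\chi(|y'-y|/r)K(y,y')$. Finally, let $\Psi=\frac12\nabla^2\theta$. Integrating by parts twice gives
$$
\int\Psi(\xi)\,\xi^\top E\xi\,d\xi=E\quad\text{for every symmetric }E. \tag{2}
$$

> **Algorithm 2 (Correction)**
>
> **Input:** a pilot $F$, new points $x_1',\dots,x_n'$, and a parameter $\lambda\in[\varepsilon^{3/2},\varepsilon]$.
>
> 1. Set $r_0=\varepsilon^2/\lambda$. For dyadic $r\in[r_0,4\rho]$, set $h_r=c_0\lambda(r_0/r)^{d/(d+4)}$, where $c_0$ is a small constant.
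> 2. Compute $f_j=F(x_j')$ and $Z_{jk}=\frac12\big(|f_j-f_k|^2-|x_j'-x_k'|^2\big)$.
> 3. Define $\displaystyle U_r(p)=\frac{h_r^{-d-2}}{n(n-1)}\sum_{j\ne k}K_r(p,f_j)\Big[\Psi\Big(\frac{f_k-f_j}{h_r}\Big)\Big]Z_{jk}$.
> 4. Let $\hat V$ be the smaller of $\big(\frac1n\sum_j\theta(f_j)\big)^{-1}$ and $\operatorname{vol}B(0,\rho)$.
>
> **Return:** the map $\tilde F$ sending $x$ to the projection of $F(x)-\hat V^2\sum_rU_r(F(x))$ onto $B(0,2\rho)$.

The last step ensures that every point is embedded by a map that was fitted without it.

> **Algorithm 3 (Embedding)**
>
> **Input:** points $x_1,\dots,x_n$.
>
> 1. Split the indices into blocks $I_1,I_2$ of size $2\lfloor n/6\rfloor$ and a remainder $I_3$.
> 2. For $k=1,2$, run Algorithms 1 and 2 on the two halves of $I_k$, obtaining $F_k$ and $\tilde F_k$.
> 3. Let $J=\{i\in I_3:|F_1(x_i)|\le\omega/2\}$. By procrustes, find a rigid motion $\hat g$ minimizing $\sum_{i\in J}|\tilde F_1(x_i)-\hat g(\tilde F_2(x_i))|^2$.
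>
> **Return:** $\hat y_i=\hat g(\tilde F_2(x_i))$ for $i\in I_1$, and $\hat y_i=\tilde F_1(x_i)$ otherwise.

**Theorem 2.** *For every $D>d$,*
$$
R_n\lesssim\begin{cases}n^{-3/d},& d\ge5,\\ n^{-3/4}\log n,& d=4,\\ n^{-\frac2d-\frac2{d+4}},& d\le3.\end{cases}
$$
*These bounds are achieved by Algorithm 3, with $\lambda=\varepsilon$ in each call to Algorithm 2.*

The proof is in Section 7.2.

*Remark 1.* The exponents can be read off as follows. A ball of radius $r$ contains about $n^2r^dh^d$ chords of length $h$, and each measures the strain with bias $h^2$. Scale $r$ therefore contributes about
$$r\big(h^2+\varepsilon^2(n^2r^dh^d)^{-1/2}\big)$$
to the error. With the best $h$, this equals $\varepsilon^3(r/\varepsilon)^{(4-d)/(d+4)}$. The smallest scale $r=\varepsilon$ dominates when $d>4$, and the largest scale dominates when $d<4$. A regular grid has no short chords, so there is no conflict with the lower bound of [2].

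## 4 A lower bound based on bending

**Theorem 3.** *Let $k=\min(d,D-d-1)$ and suppose that $k\ge1$. Then*
$$R_n\ge R_n(\omega/5)\gtrsim n^{-3/k}.$$

The proof is in Section 7.3. The usual device of adding a small bump to the manifold is not available, because a bump destroys flatness. The construction instead bends twice. The first bending produces an egg-crate surface whose summits are flat plateaus. The second bends the ambient space along hyperplanes that cut off a single summit. Tilting these hyperplanes in two different ways puts the plateau in the same affine plane, but with latent coordinates that differ by order $n^{-3/k}$.

## 5 An upper bound for small codimension

When $D<2d$, the manifold contains a flat disc of dimension $2d-D$ around each of its interior points. It can then be approximated by far fewer affine pieces than a general manifold, and the pilot becomes more accurate.

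**Theorem 4.** *Suppose that the codimension $q=D-d$ satisfies $q<d$.*

*(a) If $d\ge4$, then*
$$R_n\lesssim\big(n^{-\frac2d-\frac1q}+n^{-\frac{13}{4d}}\big)\log^2n,$$
*which is smaller than $n^{-3/d}$ by a power of $n$.*

*(b) For every $s\in(0,\omega/5]$, with a constant that also depends on $s$,*
$$R_n(s)\lesssim n^{-2/\max(q,4)}\log n.$$

The proof is in Section 7.4.

*Remark 2.* For $4\le q<d$, Theorems 3 and 4 place the exponent of $R_n(s)$ between $2/q$ and $3/(q-1)$, however large $d$ is. Away from the boundary, the curse of dimensionality is thus governed by $\min(d,D-d)$.

## 6 Discussion

### 6.1 Remaining cases

For $D\ge2d+1$, the exponents of $1/n$ compare as follows, ignoring logarithms.

| $d$ | upper bound of [3] | upper bound of [2] | Theorem 2 (upper) | Theorem 3 (lower) |
|---|---|---|---|---|
| $1$ | $1$ | $2$ | $12/5$ | $3$ |
| $2$ | $1/2$ | $1$ | $4/3$ | $3/2$ |
| $3$ | $1/3$ | $2/3$ | $20/21$ | $1$ |
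| $\ge4$ | $1/d$ | $2/d$ | $3/d$ | $3/d$ |

We have not determined the exact exponent when $d\le3$ or when $D\le2d$. For $d\ge4$, the only ambient dimension for which we cannot say whether the exponent equals $3/d$ is $D=2d$.

### 6.2 Computation

Given the pilots, Algorithms 2 and 3 are explicit. Algorithm 1 is not efficient, since it searches over $\mathcal F$. The analysis of the correction uses the pilot only through the bounds in Lemma 4, so any efficient pilot with the same guarantees could replace it.

## 7 Proofs

### 7.1 Preliminaries

We write $\|\cdot\|$ for the norm of $L^2(\Omega)$. A convex body in isotropic position contains the unit ball [14, Thm 4.1], so every domain in $\mathcal F$ contains $B(0,\omega)$. In particular $(1-s/\omega)\Omega\subset\Omega^s$ for $s\le\omega$, and hence $\operatorname{vol}(\Omega\setminus\Omega^s)\lesssim s$.

We use three facts about a closed set $\mathcal M$.

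- Its reach is at least $\tau$ if and only if, for all $x,x'\in\mathcal M$, the vector $x'-x$ is within $|x'-x|^2/2\tau$ of the tangent cone at $x$ [10, Thm 4.18].
- In that case, the nearest-point projection is 2-Lipschitz within distance $\tau/2$ of $\mathcal M$ [10, Thm 4.8].
- In that case also, two points of $\mathcal M$ with $|x-x'|<2\tau$ are at intrinsic distance at most $2\tau\arcsin(|x-x'|/2\tau)$ [5, Thm 1].

**Lemma 1.** *Let $(\Omega,\varphi)\in\mathcal F$. On $\Omega$, the values of the bilinear map $\nabla^2\varphi$ are orthogonal to the range of $\nabla\varphi$, and $|\nabla^2\varphi|\lesssim1$. Moreover, $|y-y'|\lesssim|\varphi(y)-\varphi(y')|$, and*
$$
0\le\Delta(y,y'):=|y-y'|^2-|\varphi(y)-\varphi(y')|^2\lesssim|y-y'|^4. \tag{3}
$$

*Proof.* The quantity $\langle\partial_{ij}\varphi,\partial_k\varphi\rangle$ is symmetric in $(i,j)$. It is antisymmetric in $(j,k)$ because $\nabla\varphi^\top\nabla\varphi=I$. It therefore vanishes, and the first fact above gives $|\nabla^2\varphi[v,v]|\le|v|^2/\tau$. The intrinsic distance between $\varphi(y)$ and $\varphi(y')$ is $|y-y'|\le2\rho$, so the third fact gives the next claim. Finally, with $v=y'-y$,
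$$\Delta(y,y')=\frac12\int_0^1\!\!\int_0^1\big|(\nabla\varphi(y+tv)-\nabla\varphi(y+t'v))v\big|^2dt\,dt'. \qquad\square$$

The next lemma is a variant of an estimate of John [13].

**Lemma 2.** *Let $\Omega$ be as in Definition 1, let $\delta\in(0,\frac12)$, and let $f:\Omega\to\mathbb R^d$ be Lipschitz. Suppose that there is a $\delta$-Lipschitz matrix field $G$ with $|G^\top G-I|\le\delta^2$ and $|\nabla f-G|\le\delta^2$ a.e. Then there is an orthogonal matrix $Q$ with $|\nabla f-Q|\lesssim\delta^2\log(1/\delta)$ a.e.*

*Proof.* For almost every segment in $\Omega$, and hence for every segment by continuity,
$$
f(y+v)-f(y)=\int_0^1G(y+tv)v\,dt+O(\delta^2|v|). \tag{4}
$$
The vectors $G(y+tv)v$ have squared norm $(1+O(\delta^2))|v|^2$ and differ from each other by $O(\delta|v|)$. Their inner products are therefore $(1+O(\delta^2))|v|^2$, and so
$$|f(y+v)-f(y)|^2=(1+O(\delta^2))|v|^2.$$

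Fix $y$. For $t\in(0,1]$, let $L_t$ be the matrix with columns
$$\big[f((1-t)y+t\omega e_j)-f((1-t)y)\big]/(t\omega),$$
where $e_1,\dots,e_d$ is the standard basis. The points that define $L_t$ and $L_{t/2}$ are within $O(t)$ of each other. By polarization, both $L_t^\top L_t$ and $L_t^\top L_{t/2}$ equal $I+O(\delta^2)$. Hence $L_t-L_{t/2}=O(\delta^2)$.

By (4), $L_t=G(y)+O(\delta^2)$ for $t\le\delta$. The matrix $L_1$ does not depend on $y$ and is within $O(\delta^2)$ of an orthogonal matrix. Summing over dyadic $t$ completes the proof. $\square$

**Lemma 3.** *Let $u:\Omega\to\mathbb R^d$ be Lipschitz on a convex body $\Omega\supset B(0,\omega/2)$, and let $e=\frac12(\nabla u+\nabla u^\top)$. Set $\mathcal Ke(y)=\int_\Omega K(y,y')[e(y')]\,dy'$. Then, for a.e. $y$,*
$$
u(y)=\mathcal Ke(y)+Ay+\int\theta u,\qquad A=\frac12\int\theta\,(\nabla u-\nabla u^\top).
$$

*Proof.* For a.e. pair $(y,a)$,
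$$
\langle u(y)-u(a),y-a\rangle=\int_0^1(a-y)^\top e(y+t(a-y))(a-y)\,dt.
$$
Multiply by $\nabla\theta(a)$ and integrate in $a$. After an integration by parts, the left side is
$$u(y)+\Big(\int\theta\nabla u^\top\Big)y-\int\theta u,$$
and $\int\theta\nabla u^\top=\int\theta e-A$. On the right side, substitute $y'=y+t(a-y)$ and then replace $t$ by $1/t$. The result is the integral over $y'$ of the first term in (1), with $E=e(y')$. $\square$

### 7.2 Proof of Theorem 2

Set $\varepsilon_*=(\log n/n)^{1/d}$ and $\zeta=\varepsilon_*^2\log n$. We analyze the three algorithms in turn.

**The pilot.** Let $\mathcal G$ be the event that $|\frac1n\sum_iy_i|\le\omega/10$ and that every ball of radius $C\varepsilon_*$ inside $\Omega$ contains some $y_i$. For $C$ large, Hoeffding's inequality and a union bound over the cubes of a grid give $\mathbb P(\mathcal G^c)\lesssim n^{-10}$.

By convexity, on $\mathcal G$ every point of $\Omega$ is within $O(\varepsilon_*)$ of some $y_i$. We may then write, for $y\in\Omega$,
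$$\varphi(y)=\hat\varphi(z(y))+W(y),\qquad |W(y)|\lesssim\varepsilon_*,$$
where $\hat\varphi(z(y))$ is the nearest point on $\hat{\mathcal M}$. The map $z$ is $C$-Lipschitz. Define the following functions of $y$:
$$
T=\nabla\varphi,\quad \hat T=\nabla\hat\varphi(z),\quad P=I-\hat T\hat T^\top,\quad a=|PT|,\quad w=|PW|,\quad \sigma=a^2+w.
$$
Thus $a$ is the sine of the largest principal angle between the two tangent spaces.

Expanding both $\varphi$ and $\hat\varphi$ gives
$$W(y)+Tv=W(y+v)+\hat T\,(z(y+v)-z(y))+O(|v|^2).$$
Therefore, with $P,T,W$ evaluated at $y$,
$$
|P(W+Tv)|\le|W(y+v)|+C|v|^2\quad\text{whenever } y+v\in\Omega. \tag{5}
$$

**Lemma 4.** *We have $\mathbb E[\mathbf 1_{\mathcal G}\|\sigma\|^2]\lesssim\varepsilon^4$. On $\mathcal G$, we have $\sigma\lesssim\varepsilon_*^2$ everywhere, and $f=F\circ\varphi$ is Lipschitz with*
$$\nabla f^\top\nabla f=I+O(\sigma)\quad\text{a.e.}$$
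*Moreover, on $\mathcal G$ there are an orthogonal $Q$ and a vector $|b|\le\omega/5$ such that $f(y)-Qy-b$ has supremum norm and Lipschitz constant $O(\zeta)$.*

*Proof.* Let $p_0=0$ and $p_j=\omega e_j/2$ for $1\le j\le d$. For $y\in\Omega$ and $t\in[\varepsilon,1]$, the $d+1$ balls $B((1-t)y+tp_j,\ t\omega/(8d))$ lie in $\Omega$.

Suppose that each of these balls contains a sample point $y+v_j$. Since $|W(y+v_j)|\le n^{-2}\le t^2$, (5) gives $|P(W+Tv_j)|\lesssim t^2$. The matrix with columns $v_j-v_0$ has smallest singular value at least $t\omega/4$. Taking differences, we get $a\lesssim t$, and then $w\lesssim t^2$.

On $\mathcal G$ this applies to every $y$ with $t\asymp\varepsilon_*$, so $\sigma\lesssim\varepsilon_*^2$. For fixed $y$ it also gives
$$\mathbb P(\mathcal G,\ \sigma(y)>Ct^2)\le(d+1)\exp(-cnt^d),\qquad t\in[\varepsilon,1].$$
Integrating in $t$ and $y$ proves the first claim.

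Up to an additive constant, $f=z+\hat T^\top W$. By the chain rule, a.e.,
$$
\nabla f\,v=\hat T^\top Tv+\nabla^2\hat\varphi(z)[\nabla z\,v,\cdot\,]^\top W .
$$
The values of $\nabla^2\hat\varphi(z)$ lie in the range of $P$, so $\nabla f=G+O(w)$ with $G=\hat T^\top T$. Also $G^\top G=I-T^\top PT=I+O(a^2)$. This proves the claim on $\nabla f^\top\nabla f$.

The derivative of $G$ in the direction $v$ is
$$\nabla^2\hat\varphi(z)[\nabla z\,v,\cdot\,]^\top T+\hat T^\top\nabla^2\varphi[v,\cdot\,].$$
Each second derivative is normal to its own tangent space, so this is $O(a|v|)$. Lemma 2 therefore applies with $\delta\asymp\varepsilon_*$. Take $b=f(0)$. Since $\sum_if(y_i)=0$, we get $|b|\le\omega/10+O(\zeta)$. $\square$

**The correction.** Below, sums over $r$ run over the dyadic numbers in $[r_0,4\rho]$.

**Proposition 1.** *Let $\lambda\in[\varepsilon^{3/2},\varepsilon]$ and suppose that $\mathbb E[\mathbf 1_{\mathcal G}\|\sigma\|^2]\lesssim\lambda^4$. If Algorithm 2 is run on an independent sample, then*
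$$
\Big(\mathbb E\min_g\|\tilde F\circ\varphi-g\|^2\Big)^{1/2}\lesssim\eta:=\lambda^2\sum_r r\,(r_0/r)^{2d/(d+4)}.
$$
*Here $\eta\lesssim\varepsilon^2\lambda$ if $d\ge5$, $\eta\lesssim\varepsilon^2\lambda\log n$ if $d=4$, and $\eta\lesssim\lambda^2r_0^{2d/(d+4)}$ if $d\le3$.*

*Proof.* The bounds on $\eta$ follow by summing a geometric series. Since $r_0\ge\varepsilon$, the first and last terms of that series also show that
$$
\eta\gtrsim\lambda^2r_0\ge\varepsilon^{7/2}\qquad\text{and}\qquad\eta\gtrsim\lambda^2n^{-1/2}. \tag{6}
$$
The map $\tilde F$ is bounded, so the event $\mathcal G^c$ is negligible.

Condition on a first sample in $\mathcal G$, and use $Qy+b$ from Lemma 4 as the latent coordinate. We keep the names $y$ and $\Omega$. Now
$$B(0,3\omega/4)\subset\Omega\subset B(0,\rho+\omega/4),\qquad f(y)=y+u(y),$$
where $u$ has supremum norm and Lipschitz constant $O(\zeta)$. The strain of $u$ is
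$$e=\tfrac12(\nabla f^\top\nabla f-I)-\tfrac12\nabla u^\top\nabla u=O(\sigma+\zeta^2),$$
so $\mathbb E[\mathbf 1_{\mathcal G}\|e\|^2]\lesssim\lambda^4$.

In Lemma 3, the matrix $A$ is skew-symmetric and $O(\zeta)$. Hence $I+A$ is within $O(\zeta^2)$ of the rotation $\exp A$, and
$$
f-\mathcal Ke=g+O(\zeta^2) \tag{7}
$$
for a rigid motion $g$ with $g(\Omega)\subset B(0,2\rho)$. The final projection in Algorithm 2 can only reduce the distance to $g$. It remains to compare $\hat V^2\sum_rU_r\circ f$ with $\mathcal Ke$.

*Step 1: the kernel.* For $y$ in a bounded set, the integrand in (1) vanishes unless $t\lesssim1/|v|$. Hence $|K_r|\lesssim r^{1-d}$, and $K_r$ is $Cr^{-d}$-Lipschitz in $(y,y')$. Let $\mathcal K_r$ be the operator with kernel $K_r$. Young's inequality gives $\|\mathcal K_re\|\lesssim r\|e\|$ for every dyadic $r$. Therefore
$$
\|\mathcal Ke\|\lesssim\|e\|,\qquad\Big\|\mathcal Ke-\sum_r\mathcal K_re\Big\|\lesssim r_0\|e\|. \tag{8}
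$$
If $y\in\Omega$ and $K_r(y,y')\ne0$, then $y'=(1-t)y+tp$ with $|p|\le\omega/2$ and $r\lesssim t\le1$. By convexity,
$$
B(y',cr)\subset\Omega. \tag{9}
$$

*Step 2: the bias.* Fix $r$ and write $h=h_r$. Note that $h\le c_0\lambda\le c_0\varepsilon\le c_0r$. By (3), for a.e. pair of latent points $y'$ and $y''=y'+v$, the statistic $Z$ satisfies
$$
Z=\langle u(y'')-u(y'),v\rangle+O(\zeta^2|v|^2+|v|^4)=\int_0^1v^\top e(y'+tv)v\,dt+O(\zeta^2|v|^2+|v|^4). \tag{10}
$$
The quantity $U_r(f(y))$ is a U-statistic with kernel
$$
H_y(y',y'')=h^{-d-2}K_r(f(y),f(y'))\Big[\Psi\Big(\frac{f(y'')-f(y')}h\Big)\Big]Z .
$$
With $V=\operatorname{vol}\Omega$, we have $V^2\,\mathbb EU_r(f(y))=\iint_{\Omega^2}H_y$. We simplify this integral by two replacements. All the integrands involved vanish unless $|y'-y|\le3r$ and $|v|\le\omega h$, and there $|Z|\lesssim\zeta h^2$.

First, replace $f$ by the identity inside $K_r$ and $\Psi$. This changes them by $O(\zeta r^{-d})$ and $O(\zeta)$ respectively, so it changes the integral by $O(\zeta^2)$. Second, replace $Z$ by the integral in (10). This costs $O(r\zeta^2+rh^2)$.

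By (9), if $c_0$ is small, the constraint $y''\in\Omega$ is now inactive. Writing $v=h\xi$, we are left with
$$
\int_0^1\!\!\iint K_r(y,y')[\Psi(\xi)]\ \xi^\top e(y'+th\xi)\,\xi\ dy'\,d\xi\,dt .
$$
Translate $y'$ by $th\xi$, and use the Lipschitz bound on $K_r$ together with (2). The expression becomes
$$\mathcal K_re(y)+O\Big(hr^{-d}\int_{\Omega\cap B(y,3r)}|e|\Big).$$
By Young's inequality,
$$
\|V^2\,\mathbb EU_r\circ f-\mathcal K_re\|\lesssim\zeta^2+rh^2+h\|e\|. \tag{11}
$$

*Step 3: the variance.* The usual bound for U-statistics gives
$$
\operatorname{Var}U_r(f(y))\lesssim n^{-2}\,\mathbb E|H_y|^2+n^{-1}\,\mathbb E\big|\mathbb E[H_y\mid y']\big|^2+n^{-1}\,\mathbb E\big|\mathbb E[H_y\mid y'']\big|^2 .
$$
Given either point, $H_y\neq0$ with probability $O(h^d)=O(1/n)$. By Cauchy–Schwarz, the last two terms are then bounded by a constant times the first. By (10) and Jensen's inequality,
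$$\iint_{|v|\le\omega h}Z^2\lesssim h^{d+4}(\|e\|^2+\zeta^4+h^4).$$
Integrating over $y\in B(y',3r)$, we obtain
$$
\int_\Omega\operatorname{Var}U_r(f(y))\,dy\lesssim n^{-2}r^{2-d}h^{-d}\big(\|e\|^2+\lambda^4\big). \tag{12}
$$

*Step 4: conclusion.* Average (11) and (12) over first samples in $\mathcal G$, and use $n^{-1}=(r_0\lambda)^{d/2}$. The root mean square of $\|V^2U_r\circ f-\mathcal K_re\|$ is at most a constant times
$$
\zeta^2+h_r\lambda^2+rh_r^2+r\lambda^2\Big(\frac{r_0\lambda}{rh_r}\Big)^{d/2}\ \lesssim\ \zeta^2+h_r\lambda^2+\lambda^2r\Big(\frac{r_0}r\Big)^{2d/(d+4)} .
$$
The sum over $r$ is $O(\zeta^2\log n+\lambda^3+\eta)$, which is $O(\eta)$ by (6). By (8), the omitted scales contribute $O(r_0\lambda^2)=O(\eta)$.

Finally, $\theta(f_j)$ is bounded and has conditional mean $1/V+O(\zeta)$. So $\hat V$ is bounded and has conditional mean squared error $O(1/n+\zeta^2)$. Write
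$$
\hat V^2\sum_rU_r\circ f-\mathcal Ke=\frac{\hat V^2}{V^2}\Big(V^2\sum_rU_r\circ f-\mathcal Ke\Big)+\Big(\frac{\hat V^2}{V^2}-1\Big)\mathcal Ke .
$$
By (8) and (6), the last term contributes $O(\lambda^2(n^{-1/2}+\zeta))=O(\eta)$. Together with (7), this proves the proposition. $\square$

**The embedding.** The next lemma also covers the variant of Algorithm 3 in which the correction is skipped, so that $\tilde F_k=F_k$.

**Lemma 5.** *Let $s\in[0,\omega/5]$. If the maps in Algorithm 3 satisfy*
$$\mathbb E\min_g\int_{\Omega^s}|\tilde F_k\circ\varphi-g|^2\le\eta^2$$
*uniformly over $\mathcal F$, then $R_n(s)\lesssim\eta+n^{-5}$.*

*Proof.* Let $g_k$ attain the minimum, and set $\gamma_{ki}=|\tilde F_k(x_i)-g_k(y_i)|^2\,\mathbf 1\{y_i\in\Omega^s\}$. By independence, $\mathbb E\gamma_{ki}\lesssim\eta^2$ for $i\notin I_k$.

Outside an event of probability $O(n^{-10})$, two things hold. First, by Lemma 4, the set $J$ contains every $i\in I_3$ with $|y_i|\le\omega/4$, and it contains only indices with $|y_i|\le3\omega/4$, for which $y_i\in\Omega^s$. Second, every affine map $\ell$ satisfies
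$$\sup_\Omega|\ell|^2\lesssim\frac1n\sum_{i\in I_3,\ |y_i|\le\omega/4}|\ell(y_i)|^2.$$
This follows from Hoeffding's inequality applied to the empirical moments of order at most two.

Comparing $\hat g$ with the competitor $g_1g_2^{-1}$ in the procrustes problem, we get
$$
\sup_\Omega|g_1-\hat gg_2|^2\lesssim\frac1n\sum_{i\in J}|g_1(y_i)-\hat gg_2(y_i)|^2\lesssim\frac1n\sum_{i\in I_3}(\gamma_{1i}+\gamma_{2i}).
$$
Taking $g=g_1$ bounds the loss by a constant times $\frac1n\sum_k\sum_{i\notin I_k}\gamma_{ki}$. On the exceptional event the loss is bounded, provided that we take $\hat g$ to be the identity when $J$ is empty. $\square$

Theorem 2 follows from Lemma 4, Proposition 1 with $\lambda=\varepsilon$, and Lemma 5 with $s=0$. $\square$

### 7.3 Proof of Theorem 3

Fix any domain $\Omega$ allowed by Definition 1. Let $h=n^{-1/k}$, and let $\alpha>0$ be a small constant. We work in $\mathbb R^d\times\mathbb R^k\times\mathbb R\subset\mathbb R^D$, and write $y^1,\dots,y^d$ for the coordinates of $y$.

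**The first bending.** Let $p:\mathbb R\to[0,1]$ be smooth and 1-periodic, with $p=1$ on $[-\frac18,\frac18]$ and $p=0$ on $[\frac14,\frac34]$. Set
$$Y(t)=\alpha h^2p(t/h),\qquad X(t)=\int_0^t\sqrt{1-Y'(t')^2}\,dt'.$$
The planar curve $(X,Y)$ has unit speed, so
$$
\psi(y)=\big(X(y^1),\dots,X(y^k),y^{k+1},\dots,y^d;\ Y(y^1),\dots,Y(y^k);\ 0\big)
$$
is an isometric immersion of $\mathbb R^d$.

For $m\in\mathbb Z^k$, define the cell
$$C_m=\{y:|y^j-hm_j|\le h/2\text{ for all }j\le k\}.$$
Its *core* is defined in the same way, with $h/8$ in place of $h/2$. Up to translations, $\psi$ is the same on all cells, so we describe the second bending on $C_0$ only.

**The second bending.** Let $N=(0;1,\dots,1;0)$ and $N'=(0;0;1)$. Set $\ell_\pm=N\pm\frac12\alpha h\,e_1$. These two vectors have the same norm $\mu\asymp1$. On $C_0$, define
$$
\xi_\pm(y)=\frac{\langle\ell_\pm,\psi(y)\rangle}{\alpha h^2}=\sum_{j\le k}p(y^j/h)\pm\frac{X(y^1)}{2h}.
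$$
The last term is at most $\frac14$ in absolute value. Hence $\xi_\pm\ge k-\frac14$ on the core, while $\xi_\pm\le k-\frac34$ as soon as $|y^j|\ge h/4$ for some $j\le k$.

Let $\Gamma=(\Gamma_1,\Gamma_2)$ be a smooth unit-speed planar curve such that, for some $\beta>0$,
$$\Gamma(t)=(t,0)\ \text{ for }t\le k-\tfrac34,\qquad \Gamma(t)=(t-\beta,0)\ \text{ for }t\ge k-\tfrac14 .$$
The graph of a small bump, parametrized by arc length, is such a curve. On $C_0$, set
$$
\varphi_\pm=\psi+\frac{\alpha h^2}{\mu}\Big[\big(\Gamma_1(\xi_\pm)-\xi_\pm\big)\frac{\ell_\pm}\mu+\Gamma_2(\xi_\pm)N'\Big].
$$
This is $\psi$ followed by the map from $\mathbb R^{d+k}$ to $\mathbb R^{d+k+1}$ that replaces the coordinate along $\ell_\pm/\mu$ by a unit-speed curve in the plane spanned by $\ell_\pm$ and $N'$. So $\varphi_\pm$ is an exact isometric immersion. It equals $\psi$ near the boundary of the cell.

On the core,
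$$\varphi_\pm(y)=(y;0;0)+\alpha h^2N-\alpha\beta h^2\mu^{-2}\ell_\pm .$$
Therefore, whenever both arguments below are in the core,
$$
\varphi_+(y+\varrho e_1)=\varphi_-(y),\qquad\varrho=\alpha^2\beta h^3/\mu^2\asymp n^{-3/k}. \tag{13}
$$

For a family of signs $\varsigma=(\varsigma_m)$, let $\varphi_\varsigma$ be the smooth isometric immersion that uses the sign $\varsigma_m$ on $C_m$. Since $\nabla\xi_\pm=O(1/h)$ and $\nabla^2\xi_\pm=O(1/h^2)$, the Jacobian of $\varphi_\varsigma$ is within $O(\alpha h)$ of the inclusion of $\mathbb R^d$, and $\nabla^2\varphi_\varsigma=O(\alpha)$. In particular,
$$|\varphi_\varsigma(y')-\varphi_\varsigma(y)|\ge\tfrac12|y'-y|.$$
For $y,y'\in\Omega$, the vector $\nabla\varphi_\varsigma(y)(y'-y)$ lies in the tangent cone of $\varphi_\varsigma(\Omega)$ at $\varphi_\varsigma(y)$, by convexity. It is within $O(\alpha|y'-y|^2)$ of $\varphi_\varsigma(y')-\varphi_\varsigma(y)$. So the reach is at least $\tau$ when $\alpha$ is small, and $(\Omega,\varphi_\varsigma)\in\mathcal F$.

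**The risk.** We argue as in Assouad's lemma, with iid uniform signs. Let $a=\omega/(20\sqrt d)$, and consider the $\asymp n$ indices $m$ with $h(|m_j|+\frac12)\le a$ for all $j$. For each of them, set
$$
A_m^-=\{y:\ |y^j-hm_j|\le h/16\text{ for }j\le k,\ \ |y^j|\le a\text{ for }j>k\},
$$
$$
A_m^+=A_m^-+\varrho e_1,\qquad B_m=A_m^-+\tfrac\omega2e_1 .
$$
The sets $A_m^\pm$ lie in the core of $C_m$. The sets $B_m$ are disjoint from each other and from the selected cells. All the $A_m^\pm$ and $B_m$ lie in $\Omega^{\omega/5}$.

Let $E_m$ be the event that $C_m$ contains exactly one latent point $y_i$, that this point lies in $A_m^{\varsigma_m}$, and that $B_m$ contains exactly one latent point $y_j$. The sets $A_m^\pm$, $B_m$ and $C_m\cap\Omega$ all have volume $\asymp1/n$, so $\mathbb P(E_m)\gtrsim1$.

Given an estimator, define $L_m=(|\hat y_i-\hat y_j|-|y_i-y_j|)^2$ on $E_m$. Different $m$ involve disjoint pairs of points, and rigid motions preserve distances. The loss with $s=\omega/5$ is therefore at least
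$$\frac1{2n}\sum_mL_m\mathbf 1_{E_m}.$$

Now change $\varsigma_m$ from $-$ to $+$ and move $y_i$ to $y_i+\varrho e_1$. This is a measure-preserving bijection from $E_m\cap\{\varsigma_m=-\}$ to $E_m\cap\{\varsigma_m=+\}$. By (13), it leaves the observations unchanged. It changes $|y_i-y_j|$ by at least $\varrho/2$, because $y_j-y_i$ is within $\omega/10$ of $\frac\omega2e_1$. The two corresponding values of $L_m$ thus add up to at least $\varrho^2/8$.

It follows that $\mathbb E[L_m\mathbf 1_{E_m}]\gtrsim\varrho^2$. Summing over $m$ gives $R_n(\omega/5)\gtrsim\varrho$. $\square$

### 7.4 Proof of Theorem 4

Let $\nu=d-q\ge1$. We start with two geometric lemmas, valid for every $(\Omega,\varphi)\in\mathcal F$.

The *relative nullity space* at $y$ is $\mathcal N(y)=\{v:\nabla^2\varphi(y)[v,\cdot\,]=0\}$. We use two classical facts about it.

- Because the metric is flat, the Chern–Kuiper inequality [7] gives $\dim\mathcal N(y)\ge\nu$.
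- Suppose that $\dim\mathcal N\ge k$ on an open set $O\subset\Omega$, with equality at $y\in O$. Then $\nabla\varphi$ is constant on every segment in $O$ that starts at $y$ with direction in $\mathcal N(y)$. This is the statement that the leaves of minimal nullity are totally geodesic and do not end inside $O$ [8, Thm 5.3].

**Lemma 6.** *If $y\in\Omega^s$ with $s>0$, then $\varphi$ agrees with its tangent map $L_y=\varphi(y)+\nabla\varphi(y)(\cdot-y)$ on some $\nu$-dimensional disc of radius $4^{-d}s$ centered at $y$.*

*Proof.* Let $S_k$ be the closure of $\{\dim\mathcal N\le k\}$ in the interior of $\Omega$. We prove by induction on $k$ that each $y\in S_k$ has such a disc of radius $4^{-k}\operatorname{dist}(y,\partial\Omega)$. The set $S_{\nu-1}$ is empty, and $S_d$ is the whole interior.

The property passes to limits, by compactness of the Grassmannian. So it is enough to treat $y\notin S_{k-1}$ with $\dim\mathcal N(y)=k$. Let $s=\operatorname{dist}(y,\partial\Omega)$. Let $t\le s/2$ be the largest radius for which the open disc centered at $y$ in $y+\mathcal N(y)$ avoids $S_{k-1}$. By the second fact, $\nabla\varphi$ is constant on the closure of this disc. If $t=s/2$, we are done.

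Otherwise the rim of the disc contains a point $y'\in S_{k-1}$, and $L_{y'}=L_y$. The set $\{\varphi=L_y\}$ is convex, because a 1-Lipschitz map that preserves the distance between two points is affine on the segment joining them. This set contains $2y-y'$. By induction, it also contains a $\nu$-dimensional disc of radius $4^{1-k}s/2$ centered at $y'$. Taking midpoints gives a disc of radius $4^{-k}s$ centered at $y$. $\square$

**Lemma 7.** *Let $U\subset\Omega^s$ and $0<\delta\le s$. Then $U$ is covered by at most*
$$C\operatorname{vol}(U+B(0,s))\,s^{-\nu}\delta^{-q}$$
*sets of the form $o+\mathcal E$, with the following properties: $\mathcal E$ is a centered ellipsoid containing $B(0,c\delta)$, the set $o+3\mathcal E$ lies in $\Omega$, and $\varphi$ is within $C\delta^2$ of an affine map on $o+3\mathcal E$.*

*Proof.* We use an identity familiar from the proof of Kirszbraun's theorem. Let $\mu,\mu'$ be finitely supported probability measures on $\Omega$ with the same mean, and write $\Delta(\mu,\mu')=\iint\Delta\,d\mu\,d\mu'$. Expanding the squares gives
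$$
\Delta(\mu,\mu')+\Big|\int\varphi\,d\mu-\int\varphi\,d\mu'\Big|^2=\tfrac12\Delta(\mu,\mu)+\tfrac12\Delta(\mu',\mu'). \tag{14}
$$
Recall from (3) that $\Delta\ge0$.

For $y\in U$, let $S_y$ be the union of $B(y,\delta)$ and a disc given by Lemma 6. The function $\Delta$ vanishes on pairs from the disc and is $O(\delta^4)$ on pairs from the ball. For a mixed pair $a,b$, apply (14) to the uniform measures on $\{a,2y-a\}$ and $\{b,2y-b\}$. This shows that $\Delta\lesssim\delta^4$ on $S_y\times S_y$.

The body $K_y=\operatorname{conv}(S_y)-y$ is symmetric and has volume $\gtrsim s^\nu\delta^q$. Let $\kappa=1/(12\sqrt d)$, and choose a maximal family of points $o\in U$ for which the sets $o+\kappa K_o$ are disjoint. Comparing volumes shows that its size obeys the stated bound.

Assign each $y\in U$ to some $o$ such that $y+\kappa K_y$ and $o+\kappa K_o$ share a point $p_y$, with each $o$ assigned to itself. Fix $o$. Let $S$ be the closure of the union of the $S_y$ assigned to $o$, and let $K_*$ be the closed convex hull of the corresponding $K_y$.

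*Step 1: $\Delta\lesssim\delta^4$ on $S\times S$.* If $a\in S_y$, then $(4p_y-a)/3\in\operatorname{conv}S_y$. So there is a probability measure $\mu_a$ on $S_y$ with mean $p_y$ and mass at least $\frac14$ at $a$. The same is true with $S_o$ in place of $S_y$, for the same mean $p_y$. By (14), $\Delta\lesssim\delta^4$ on $(S_y\cup S_o)^2$.

Next, average $\mu_a$ with a measure on $S_o$ whose mean is $2o-p_y$. The result is supported in $S_y\cup S_o$, has mean $o$, and has mass at least $\frac18$ at $a$. Applying (14) to two such measures proves the claim.

*Step 2: affine approximation.* Apply (14) with $\mu'$ a point mass. For every $\mu$ on $S$ with mean $p$, this gives
$$
\Big|\varphi(p)-\int\varphi\,d\mu\Big|\lesssim\delta^2. \tag{15}
$$
Choose a simplex of maximal volume with vertices in $S$, and let $\Lambda$ be the affine map that equals $\varphi$ at these vertices. By (15), $|\varphi-\Lambda|\lesssim\delta^2$ on the simplex.

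By maximality, every $a\in S$ has barycentric coordinates in $[-1,1]$. So the uniform measure on $a$ and the $d+1$ vertices has its mean in the simplex, and (15) gives $|\varphi(a)-\Lambda(a)|\lesssim\delta^2$. One more use of (15) extends this bound to $\operatorname{conv}S$.

*Step 3: the ellipsoid.* Each $y$ assigned to $o$ lies in $o+2\kappa K_*$. Hence
$$o+K_*\subset\operatorname{conv}S+2\kappa K_* .$$
Comparing support functions gives $o+(1-2\kappa)K_*\subset\operatorname{conv}S$. By John's ellipsoid theorem, there is a centered ellipsoid $\mathcal E$ with $6\mathcal E\subset K_*\subset6\sqrt d\,\mathcal E$. It satisfies $2\kappa K_*\subset\mathcal E$, $o+3\mathcal E\subset\operatorname{conv}S$ and $B(0,c\delta)\subset\mathcal E$. $\square$

We now improve the bound on $\sigma$ in Lemma 4. We work on $\mathcal G$, in the latent coordinates used in the proof of Proposition 1, and we translate $\hat\Omega$ by the centering constant of Algorithm 1.

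**Interior points.** We have $|z(y)-y|\lesssim\varepsilon_*$ on $\Omega$. The set $\hat\Omega$ is convex and contains $z(\Omega)$, so on unit vectors its support function is at least that of $\Omega$ minus $C\varepsilon_*$.

Let $s_0=C_1\varepsilon_*$ with $C_1$ large. For $s\ge s_0$ and $y\in\Omega^s$, it follows that $|z(y)-y|\le s/4$ and $z(y)\in\hat\Omega^{s/2}$. In particular, $W(y)$ is normal to $\hat{\mathcal M}$, and $|W(y)|=w(y)$.

For $y\in\Omega^{2s}$ and $t\le s_0$, averaging (5) over $|v|\le t$ gives
$$a(y)\,t\lesssim w(y)+w^*(y)+t^2,$$
where $w^*$ is the Hardy–Littlewood maximal function of $w\mathbf 1_{\Omega^s}$. Taking $t=c\,a(y)$ with $c$ small yields $a^2\lesssim w+w^*$. By the maximal inequality,
$$
\int_{\Omega^{2s}}\sigma^2\lesssim\int_{\Omega^s}w^2,\qquad s\ge s_0. \tag{16}
$$

**Regions without sample points.** The subsets of $\mathbb R^D$ defined by three quadratic inequalities form a class whose VC dimension is bounded in terms of $D$, and $D<2d$. By the $\epsilon$-net theorem [4], with probability at least $1-n^{-10}$, every such set that contains no $x_i$ has sampling probability $O(\log n/n)=O(\varepsilon_*^d)$. We work on this event as well.

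Let $s\ge s_0$, let $A_s=\Omega^s\setminus\Omega^{2s}$, and let $c/n\le\delta\le\varepsilon_*$. Apply Lemma 7 to $\hat\varphi$ and $U=z(A_s)$, with $s/2$ in place of $s$. Since $U+B(0,s/2)\subset\Omega\setminus\Omega^{3s}$, we obtain $O(s^{1-\nu}\delta^{-q})$ ellipsoids.

Fix one of them, $o+\mathcal E$, with its affine map $\Lambda$. Taylor's formula on balls of radius $c\delta$ gives
$$\nabla\Lambda=\nabla\hat\varphi(p)+O(\delta)\quad\text{for }p\in o+2\mathcal E .$$
Let $\Pi$ be the range of $\Lambda$, and let $\Lambda^+$ be the orthogonal projection onto $\Pi$ followed by $\Lambda^{-1}$. For a large constant $C_2$, define
$$
\mathcal H=\big\{x:\ \Lambda^+x\in o+2\mathcal E,\ \ C_2\delta^2<\operatorname{dist}(x,\Pi)<1/C_2\big\}.
$$

We claim that $\mathcal H$ contains no $x_i$. Suppose that $p=\Lambda^+x_i\in o+2\mathcal E$ and $\operatorname{dist}(x_i,\Pi)<1/C_2$. Write $x_i=\hat\varphi(p+v)+O(n^{-2})$ with $p+v\in\hat\Omega$. Since $|x_i-\hat\varphi(p)|\le1/C_2+C\delta^2$, Lemma 1 gives $|v|\lesssim1/C_2$. Expanding $\hat\varphi$ at $p$,
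$$
0=\Lambda^+x_i-p=v+O(\delta|v|+|v|^2+\delta^2).
$$
For $C_2$ large, this forces $|v|\lesssim\delta^2$. Hence $\operatorname{dist}(x_i,\Pi)\lesssim\delta^2$, with a constant that does not depend on $C_2$. This proves the claim.

Conversely, let $y\in A_s$ with $z(y)\in o+\mathcal E$. Since $W(y)$ is normal to $\hat{\mathcal M}$,
$$
\Lambda^+\varphi(y)=z(y)+O(\delta^2+\delta w),\qquad\operatorname{dist}(\varphi(y),\Pi)=(1+O(\delta))\,w+O(\delta^2).
$$
As $w\lesssim\varepsilon_*^2$, we get $\varphi(y)\in\mathcal H$ whenever $w(y)>C_3\delta^2$, for a large constant $C_3$. Summing over the ellipsoids,
$$
\operatorname{vol}\{y\in A_s:w(y)>C_3\delta^2\}\lesssim s^{1-\nu}\delta^{-q}\varepsilon_*^d=s\,(\varepsilon_*/\delta)^q(\varepsilon_*/s)^\nu. \tag{17}
$$

Let $\bar q=\max(q,4)$ and $\delta_s=\varepsilon_*(\varepsilon_*/s)^{\nu/\bar q}$. For $s_0\le s\le\rho$, we have $c/n\le\delta_s\le\varepsilon_*$. For $\delta\in[\delta_s,\varepsilon_*]$, the right side of (17) is at most $s(\delta_s/\delta)^{\bar q}\le s(\delta_s/\delta)^4$. Summing over $\delta=2^j\delta_s\le\varepsilon_*$, and using $w\lesssim\varepsilon_*^2$, we obtain
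$$
\int_{A_s}w^2\lesssim s\,\delta_s^4\log n. \tag{18}
$$

**Part (a).** The quantity $s\delta_s^4$ is monotone in $s$. At $s=s_0$ it is $O(\varepsilon_*^5)$. At $s=\rho$ it is $O(\varepsilon_*^{4d/q})$ if $q\ge4$, and $O(\varepsilon_*^{4+\nu})=O(\varepsilon_*^5)$ otherwise. The layer $\Omega\setminus\Omega^{2s_0}$ contributes $O(\varepsilon_*^5)$ to $\|\sigma\|^2$.

Summing (18) over $s=2^js_0$ and using (16), we get
$$
\mathbb E[\mathbf 1_{\mathcal G}\|\sigma\|^2]\lesssim\big(\varepsilon_*^5+\varepsilon_*^{4d/q}\big)\log^2n\lesssim\lambda^4,\qquad\lambda=\big(n^{-1/q}+n^{-5/(4d)}\big)\log n .
$$
Since $q<d$, we have $\lambda\in[\varepsilon^{3/2},\varepsilon]$ for large $n$. Proposition 1 and Lemma 5 give $R_n\lesssim\varepsilon^2\lambda\log n$, which is the stated bound.

**Part (b).** Now $s$ is fixed, and constants may depend on it. Since $\bar q+\nu\ge d$, (16) and (18) give
$$\int_{\Omega^s}\sigma^2\lesssim(\log n/n)^{4/\bar q}\log n .$$
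By Lemma 4, $\nabla f$ is close to $I$ and is within $O(\sigma)$ of the rotation group $SO(d)$.

The rigidity estimate of [11, Thm 3.1], combined with the Poincaré inequality, states that on a bounded Lipschitz domain $O$,
$$
\min_g\int_O|f-g|^2\le C(O)\int_O\operatorname{dist}(\nabla f,SO(d))^2 .
$$
The constant can be taken uniform over domains that are uniformly bi-Lipschitz equivalent [12]. The sets $\Omega^s$ are uniformly bi-Lipschitz equivalent to a ball, because they are convex, contain a ball of radius $\omega/2$, and have diameter at most $2\rho$.

The pilot is bounded and the excluded events have probability $O(n^{-10})$. Hence
$$\mathbb E\min_g\int_{\Omega^s}|F\circ\varphi-g|^2\lesssim n^{-4/\bar q}\log^2n,$$
and Lemma 5, with the correction skipped, completes the proof. $\square$
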